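# What Cycles Reveal to Distance-Based Classifiers on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study node classification on the sparse contextual stochastic block model by classifiers that see only the features of the nodes within distance $\ell$ of the root, together with their distances. We determine the limiting optimal error at depths up to and beyond the diameter. If the feature laws of the classes are linearly independent, the tree limit is correct at every depth. Otherwise cycles can carry information that the tree does not. In the symmetric homophilic model with mean degree $\Delta$ and graph signal $\Gamma$, the optimal error is a step function of $\ell/\log_\Delta n$. The $j$-th step is reached when $\Delta\Gamma^{2j}>1$, and it reveals exactly one new statistic: the mixture of the feature laws weighted by the $j$-th power of the Kesten–Stigum martingale limit. Every step is strict in some model. With one feature bit per node, the optimal accuracy can be near $0$ at depth $\frac23\log_\Delta n$ and near $1$ at depth $\log_\Delta n$.

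## 1 Introduction

Many graph neural networks classify a node by pooling the features found at each distance from it. Baranwal, Fountoulakis and Jagannath [1] formalized the information available to such networks as the class $\mathcal C_\ell$ of $\ell$-local classifiers. For two classes, they compared its optimal error on the contextual stochastic block model (CSBM) with the tree limit at depths below $\frac14\log_\Delta n$. They left greater depths open and named cycles as the obstacle.

We ask whether cycles can be a *source* of information for these classifiers. A classifier in $\mathcal C_\ell$ never sees a cycle. However, a node reached along two paths is counted only once, and this happens most often in the classes that are overrepresented around the root. Deep neighbourhoods therefore compute nonlinear functions of the hidden class imbalance. We identify which of these functions can be read at each depth, and prove that nothing else about the root can be learned.

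**Related Work.** The closest work after [1] is that of Baranwal [2], who studies how depth affects one explicit two-class rule on the tree and relies on [1] for finite graphs. Spectral methods based on distances are analyzed at depths below $\frac1{12}\log_\Delta n$ in [3]. Mossel and Peres [4] showed that reconstruction from the label counts of one generation is governed by the Kesten–Stigum threshold $\Delta\Gamma^2=1$. For classifiers that also see edges, the irrelevance of distant information is studied in [5, 6].

The exponent $2/3$ is known as the range of total variation approximation of epidemics by branching processes [7, 8]. It is also known that a martingale limit sets the initial condition of the later nonlinear dynamics [9, 10]. We need those dynamics to a precision finer than their noise, with the types hidden. Two of our tools are adapted from other settings. Lemma 4.3 follows van Handel's use of merging of predictions to prove filter stability [11]. Step 3 of Proposition 4.6 is a change-of-drift coupling in the spirit of [12].

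**Our Contributions.**

1. For any positive connectivity matrix and linearly independent feature laws, we remove the restriction on depth altogether (Theorem 1).
2. For the symmetric homophilic model and arbitrary feature laws, we find the limiting optimal error at every depth scale except finitely many thresholds (Theorem 2).
3. We show that each threshold produces a jump in some model and that the total gain can be almost $1$ (Theorem 3). The tree limit holds for all these models up to depth $\frac23\log_\Delta n$, and this constant is sharp.

## 2 Architecture

Let $u$ be a uniformly random node and $y$ its label. The $k$-th *shell* is the counting measure
$$S_k=\sum_{v:\,d(u,v)=k}\delta_{X_v},$$
and $\mathcal S_\ell=(S_0,\dots,S_\ell)$. Node names carry no information, so we identify $\mathcal C_\ell$ with the functions of $\mathcal S_\ell$. This class contains every network that applies a readout to the pooled embeddings $S_k(\varphi_k)=\sum_{d(u,v)=k}\varphi_k(X_v)$, $k\le\ell$.

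Write $\operatorname{err}(\cdot)$ for the Bayes error of predicting $y$ from the indicated data. Our object is $\mathcal E_{n,\ell}=\operatorname{err}(\mathcal S_\ell)$ on the graph with $n$ nodes.

We do not use the explicit additive rule of [1]. It treats the labels in the neighbourhood as independent given $y$, and its error can increase with $\ell$ [2, Observation 3.9]. It therefore need not attain $\mathcal E_{n,\ell}$.

## 3 Theoretical Analysis and Discussion

### 3.1 Data Model

Labels are independent and uniform on $[C]$. Nodes of classes $i$ and $j$ are joined independently with probability $b_{ij}/n$, where $B=(b_{ij})$ is a fixed symmetric matrix with positive entries. A node of class $i$ has an independent feature with law $P_i$ on $\mathbb R^d$. For $v\in\mathbb R^C$, write $\mathsf Pv=\sum_iv_iP_i$.

Let $Z_k\in\mathbb N^C$ be the class counts in shell $k$, let $N_k$ be their sum, and put $M=B/C$. In the tree limit, the coordinates of $Z_{k+1}$ are conditionally independent Poisson variables with means $MZ_k$. The best error on the tree with unlimited depth is
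$$e_1=\operatorname{err}(\mathcal S_\infty)=\lim_{\ell\to\infty}\lim_{n\to\infty}\mathcal E_{n,\ell}.$$

### 3.2 Linearly Independent Features

**Theorem 1 (Cycles do not help).** *If $P_1,\dots,P_C$ are linearly independent, then $\mathcal E_{n,\ell_n}\to e_1$ for every sequence $\ell_n\to\infty$.*

This covers two classes with distinct feature laws, and any number of distinct Gaussians. The hypothesis fails whenever a categorical feature has fewer values than there are classes.

### 3.3 The Depth Staircase

Consider now the *symmetric model*, with $b_{ii}=a$ and $b_{ij}=b$ for $i\ne j$, where $a>b>0$. Set
$$\Delta=\frac{a+(C-1)b}{C},\qquad \lambda=\frac{a-b}{C},\qquad \Gamma=\frac\lambda\Delta,$$
and assume $\Delta>1$. Let $v^\perp$ be the projection of $v$ on $H=\mathbf 1^\perp$. Then $M\mathbf 1=\Delta\mathbf 1$, and $M=\lambda I$ on $H$.

If $\Delta\Gamma^2>1$, the martingale $W_k=\lambda^{-k}Z_k^\perp$ on the tree has a limit $W\in H$. In that case define
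$$\Pi_j(w)=\sum_{i=1}^Cw_i^{\,j}P_i,\qquad \Pi_{\le J}=(\Pi_1,\dots,\Pi_J),\qquad e_J=\operatorname{err}\big(\mathcal S_\infty,\Pi_{\le J}(W)\big).$$
The shells determine $\Pi_1(W)$ (Section 4.1), so the two definitions of $e_1$ agree.

For $j\ge2$, put
$$\kappa_j=\frac{(j-1)\log\Delta}{\log(\lambda^j/\sqrt\Delta)}\quad\text{if }\Delta\Gamma^{2j}\ge1,\qquad \kappa_j=\infty\quad\text{otherwise}.$$
Finitely many $\kappa_j$ are finite. They increase strictly and satisfy $\frac{2j-2}{2j-1}<\kappa_j\le1$.

**Theorem 2 (Depth staircase).** *In the symmetric model with arbitrary feature laws, suppose that $\ell_n\to\infty$ and*
$$\min\{1,\ell_n/\log_\Delta n\}\to\kappa\notin\{\kappa_2,\kappa_3,\dots\}.$$
*Then $\mathcal E_{n,\ell_n}\to e_J$, where $J=1+\#\{j\ge2:\kappa_j<\kappa\}$.*

The thresholds have a simple interpretation. The probability that a node has been reached has the form $1-e^{-x}$. The term of order $j$ contributes a multiple of $n(\lambda^k/n)^j\,\Pi_j(W)$ to shell $k$, where the noise is of order $\Delta^{k/2}$. The two balance at $k=\kappa_j\log_\Delta n$. This happens before the neighbourhood stops growing exactly when $\Delta\Gamma^{2j}>1$.

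### 3.4 Size of the Steps

**Theorem 3 (The steps are strict).** *For every $\varepsilon>0$ there are symmetric models with pairwise distinct Bernoulli feature laws as follows.*

1. *For each $j\ge2$, there is one with $C=2j-1$, $\kappa_j<\min\{1,\frac{2j-2}{2j-1}+\varepsilon\}$, and*
$$e_{j-1}\ge1-\tfrac2C-\varepsilon,\qquad e_j\le1-\tfrac3C+\varepsilon.$$
2. *There is one in which, for large $n$, $\mathcal E_{n,\ell}\ge1-\varepsilon$ for all $\ell\le\frac23\log_\Delta n$, and $\mathcal E_{n,\ell}\le\varepsilon$ for all $\ell\ge\log_\Delta n$.*

Taking $j=2$ gives three classes whose optimal error falls from at least $1/3-\varepsilon$ to at most $\varepsilon$ just after depth $\frac23\log_\Delta n$. Since $\kappa_2>2/3$ always, we obtain the following.

**Corollary.** *At depth $\ell\sim c\log n$, the optimal errors on the graph and on the tree have the same limit in every symmetric model with $c\log\Delta\le2/3$. The constant $2/3$ cannot be increased.*

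## 4 Proofs

### 4.1 Preliminary Results

Products and functions of vectors are taken coordinatewise, and $|\cdot|$ is the maximum norm. Let $\mathcal F_m$ denote the labelled shells up to depth $m$, and put $A_k=Z_0+\dots+Z_k$. The *cost* of a modification is the total variation distance it causes. It bounds the change in any Bayes error.

For fixed $m$, the law of $\mathcal F_m$ converges in total variation to its law on the tree. The Kesten–Stigum theorem [13] says that, almost surely on survival, $Z_m$ divided by the $m$-th power of the Perron eigenvalue of $M$ converges to a positive multiple of the Perron vector.

In the symmetric model, $Z_{k+1}^\perp-\lambda Z_k^\perp$ is a martingale difference with second moment at most $\Delta^{k+1}$. Hence
$$\mathbb E\|Z_m^\perp\|_2^2\le(m+1)\max(\lambda^2,\Delta)^m,\qquad \mathbb E\|W-Z_0^\perp\|_2^2\le\frac1{\Delta\Gamma^2-1},\tag{1}$$
the second when $\Delta\Gamma^2>1$.

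Let $\mathcal K=\ker\mathsf P\subseteq H$, and let $\pi$ be the orthogonal projection on $\mathcal K^\perp$. Knowing $\mathsf Pv$ is equivalent to knowing $\pi v$. The vectors $(P_i(E))_i$, over Borel sets $E$, span $\mathcal K^\perp$. So there is a simple function $\varphi:\mathbb R^d\to\mathcal K^\perp$ with $\int\varphi\,d(\mathsf Pv)=\pi v$ for all $v$. Given the counts, $S_k(\varphi)$ has mean $\pi Z_k$ and variance $O(N_k)$. In particular, $\lambda^{-k}S_k(\varphi)^\perp\to\pi W$ when $\Delta\Gamma^2>1$.

**Lemma 4.1.** *Consider two laws for a sequence of marked Poisson shells. Given the past, shell $k$ has class intensities $\mu_k$ under the first and $\hat\mu_k$ under the second, with the same mark distributions. Suppose that under the second law*
$$\sum_{k,i}(\mu_{k,i}-\hat\mu_{k,i})^2/\hat\mu_{k,i}\le h$$
*with probability at least $1-p$. Then their total variation distance is at most $p+\sqrt h$.*

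*Proof.* Follow the second law until the next term would take the sum above $h$, and follow the first law afterwards. This costs at most $p$. The Hellinger affinity of one step is $\exp(-\frac12\sum_i(\sqrt{\mu_{k,i}}-\sqrt{\hat\mu_{k,i}})^2)$. The affinity between the first law and the modified one is an average of products of one-step affinities, so it is at least $e^{-h/2}$. Their distance is therefore at most $\sqrt{1-e^{-h}}$. ∎

Let $\mathcal R_j$ consist of the maps $w\mapsto\sum_{l=0}^jq_l(w)w^l$, where each $q_l$ is a polynomial in the power sums of $w$ of degree at most $j$.

**Fact 4.2.** *If a power series is built from $w$ and $\mathbf 1$ by linear combinations, coordinatewise products and coordinate averaging, then its part of degree at most $j$ lies in $\mathcal R_j$. For $R\in\mathcal R_j$, the measure $\mathsf PR(w)$ is a polynomial function of $\Pi_{\le j}(w)$.*

The first assertion follows by induction on the construction. The second holds because $\sum_iw_i^l$ is the total mass of $\Pi_l(w)$.

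**Lemma 4.3.** *Work on the tree, suppose $M\mathcal K\subseteq\mathcal K$, and fix $m_0$. On $\{N_m>0\}$, let the law of $V_m$ given $\mathcal F_m$ depend only on $\mathcal S_m$ and $\pi MZ_m/\sqrt{N_m}$. Suppose it is $L$-Lipschitz in the latter, in total variation, with $L$ fixed. Set $V_m=0$ if $N_m=0$. Then, at cost $o_m(1)$, $V_m$ can be made conditionally independent of $(y,Z_{m_0})$ given $\mathcal S_m$.*

*Proof.* Let $\chi$ be the indicator of one value of $(y,Z_{m_0})$. On $\{N_m>0\}$ define
$$\Xi_m=\frac{\pi M(Z_m-S_m(\varphi))}{\sqrt{N_m}},\qquad O_m=\frac{S_{m+1}(\varphi)-\pi MS_m(\varphi)}{\sqrt{N_m}},$$
and set both to zero otherwise. Since $\pi M=\pi M\pi$, the sequence $\Xi_m$ is bounded in $L^2$.

The variable $O_m$ is a function of $\mathcal S_{m+1}$. Martingale convergence gives
$$\mathbb E\big|\operatorname{Cov}(\chi,e^{i\langle\theta,O_m\rangle}\mid\mathcal S_m)\big|\le\mathbb E\big|\mathbb E[\chi\mid\mathcal S_{m+1}]-\mathbb E[\chi\mid\mathcal S_m]\big|\to0.$$
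Given $\mathcal F_m$, the shell $S_{m+1}$ is a Poisson process with intensity $\mathsf PMZ_m$. Thus
$$\mathbb E[e^{i\langle\theta,O_m\rangle}\mid\mathcal F_m]=e^{i\langle\theta,\Xi_m\rangle}\exp\Big(-\frac1{2N_m}\int\langle\theta,\varphi\rangle^2d(\mathsf PMZ_m)+O(N_m^{-1/2})\Big).$$
On survival, the last factor tends to a positive constant. Therefore $\operatorname{Cov}(\chi,h(\Xi_m)\mid\mathcal S_m)\to0$ in $L^1$ for every trigonometric polynomial $h$.

On any cube, the $L$-Lipschitz functions with values in $[0,1]$ are approximated, to any prescribed uniform accuracy, by finitely many trigonometric polynomials bounded by $2$. By tightness of $\Xi_m$,
$$\mathbb E\sup_h\big|\operatorname{Cov}(\chi,h(\Xi_m)\mid\mathcal S_m)\big|\to0,$$
where the supremum is over these Lipschitz functions. Given $\mathcal S_m$, every probability $\Pr(V_m\in E\mid\mathcal F_m)$ is such a function of $\Xi_m$. Sum over the values of $(y,Z_{m_0})$ by dominated convergence, since each term is at most $2\mathbb E\chi$. ∎

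### 4.2 Linearly Independent Features

*Proof of Theorem 1.* Monotonicity in $\ell$ gives $\limsup\mathcal E_{n,\ell_n}\le e_1$.

For the converse, fix $m$ and condition on $(\mathcal F_m,Z_{m+1})$. The undiscovered nodes have independent labels whose law is within $O(1/n)$ of uniform. Making them uniform costs $O(n^{-1/2})$, by tensorization of Hellinger affinity. After this change, all shells beyond depth $m$ can be generated from $(\mathcal S_m,Z_{m+1})$. Hence
$$\liminf_n\mathcal E_{n,\ell_n}\ge\operatorname{err}(\mathcal S_m,Z_{m+1}),$$
with the right side computed on the tree.

Here $\pi=I$, and every coordinate of $MZ_m$ is at least a constant times $N_m$. By Lemma 4.1, $V_m=Z_{m+1}$ satisfies the hypothesis of Lemma 4.3. The right side thus tends to $e_1$. ∎

### 4.3 Reading the Powers of $W$

From now on the model is symmetric. Replace the $n-1$ non-root nodes by $\mathsf N\sim\operatorname{Poi}(n)$ nodes, keeping the edge probabilities. Let $\mathcal E(N)$ be the optimal error at depth $\ell_n$ given $\mathsf N=N$. Put
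$$n'=n/C,\qquad \phi(x)=n'(1-e^{-x/n'}),\qquad (M_n)_{ij}=-n'\log(1-b_{ij}/n).$$
The eigenvalues of $M_n$ are $\Delta_n=\Delta+O(1/n)$ and $\lambda_n=\lambda+O(1/n)$.

By Poisson thinning, given $\mathcal F_k$, the undiscovered nodes have Poisson class counts with means $n'e^{-M_nA_{k-1}/n'}$. Shell $k+1$ has class intensities $F(A_{k-1},Z_k)$, where $A_{-1}=0$ and
$$F(A,z)=\phi(M_n(A+z))-\phi(M_nA)=e^{-M_nA/n'}\phi(M_nz).\tag{2}$$

**Lemma 4.4.** *For $N=n+O(\sqrt n)$, the density of the law of $\mathcal F_\ell$ given $\mathsf N=N$, relative to its unconditioned law, is bounded and $O(n^{-1/2})$-Lipschitz in $N$, uniformly in $\ell$.*

*Proof.* Suppose the ball has $q$ non-root nodes, and let $R$ be the conditional mean number of undiscovered nodes. The density is
$$\Pr(\operatorname{Poi}(R)=N-q)\,/\Pr(\operatorname{Poi}(n)=N).$$
It vanishes unless $q\le2n$, and then $R\asymp n$. Poisson probabilities with mean of order $n$ are $O(n^{-1/2})$ and have increments $O(1/n)$. The denominator is of order $n^{-1/2}$. ∎

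**Proposition 4.5.** *Under the assumptions of Theorem 2, $\limsup\mathcal E(N)\le e_J$ for every sequence $N=n+O(\sqrt n)$.*

*Proof.* The case $J=1$ follows from monotonicity, so let $J\ge2$. We work in the Poissonized model. Lemma 4.4 transfers all estimates in probability to $\mathsf N=N$.

We use Poincaré's theorem [14]. It says that a holomorphic map is locally conjugate to its diagonalizable derivative at a fixed point if all eigenvalues exceed $1$ in modulus and none is a product of two or more eigenvalues. Since $\lambda^2>\Delta>\lambda$, this applies to $f(x)=\mathbf 1-e^{-Mx}$. So there is an analytic $\Psi$ with
$$\Psi(Mv)=f(\Psi(v)),\qquad\Psi(v)=v+O(|v|^2).$$
Let $\Psi_{p,j}$ be its part of degree $p$ in the coordinate mean of $v$ and degree $j$ in $v^\perp$.

Fix $\kappa'\in(\kappa_J,\kappa)$ and set $k=\lfloor\kappa'\log_\Delta n\rfloor$. Summing (2), the vectors $x_i=A_i/n'$ satisfy
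$$x_{i+1}=f(x_i)+\varepsilon_{i+1}/n',\qquad\mathbb E|\varepsilon_i|=O(\Delta^{i/2})\qquad(i\le k+O(1)).$$
With high probability they are all $o(1)$. Then $v_i=\Psi^{-1}(x_i)$ satisfies $v_{i+1}=Mv_i+O(|\varepsilon_{i+1}|/n)$. For $\omega=n'\lambda^{-k}v_k^\perp$ and fixed $m$, it follows that
$$\omega=\lambda^{-m}A_m^\perp+O_P\big((\sqrt\Delta/\lambda)^m\big)+o_P(1).\tag{3}$$
On the tree, $\lambda^{-m}A_m^\perp\to\frac\lambda{\lambda-1}W$.

Fix $j\le J$ and an integer $p_0>J/(1-\kappa')$. Choose a polynomial $Q(z)=\sum_lq_lz^l$ with
$$Q(\lambda^j)=1,\qquad Q(\Delta^p\lambda^i)=0\quad(0\le i<j,\ 0\le p\le p_0).$$
This is possible because $\Delta\Gamma^{2J}>1$ gives $\Delta^{l-1}<\lambda^l<\Delta^l$ for $1\le l\le J$. We have
$$\sum_lq_lx_{k+l}=\sum_{p,i}Q(\Delta^p\lambda^i)\Psi_{p,i}(v_k)+O_P(\Delta^{k/2}/n).$$
The terms with $i<j$ sum to $o_P(n^{-J})$. Those with $i\ge j$, other than $\Psi_{0,j}$, sum to $o_P((\lambda^k/n)^j)$. The noise has that order too, since $\kappa'>\kappa_J$. Thus
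$$\Big(\frac{n'}{\lambda^k}\Big)^j\sum_l\frac{q_l}{n'}\sum_{i\le k+l}S_i(\varphi)=\pi\Psi_{0,j}(\omega)+o_P(1).\tag{4}$$
The left side is a function of $\mathcal S_{\ell_n}$.

For $w\in H$ we have $\Psi_{0,1}(w)=w$, and for $j\ge2$,
$$(\lambda^j-M)\Psi_{0,j}=\sum_{l\ge2}\frac{(-1)^{l-1}}{l!}\sum_{j_1+\dots+j_l=j}\ \prod_{i=1}^lM\Psi_{0,j_i}.$$
By induction, $\Psi_{0,j}$ is $(-1)^{j-1}w^j$ times a positive constant, plus terms containing a power sum as a factor. Indeed, all terms on the right without such a factor have sign $(-1)^{l-1}(-1)^{j-l}$. The right side is therefore a nonzero multiple of $w^j$ plus an element of $\mathcal R_{j-1}$. Since $\pi$ commutes with $M$, Fact 4.2 shows that $\Pi_{\le J}(w)$ is a continuous function of $(\pi\Psi_{0,j}(w))_{j\le J}$.

Couple a slowly growing number of labelled shells with the tree. By (3) and (4), we can estimate $\Pi_{\le J}(W)$ consistently. Finally, $e_J$ is approached by randomized rules that use finitely many shells and depend continuously on $\Pi_{\le J}(W)$, because such rules are dense in $L^1$. Insert the estimate into such a rule. ∎

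### 4.4 Simulating the Deep Shells

Fix a small $\eta\in(0,1/10)$ and put $\delta=\eta^2$. Let $\rho=\lambda$ if $\lambda^2>\Delta$, and $\rho=\Delta^{1/2+\delta}$ otherwise. Since $\kappa<\kappa_{J+1}$, we can arrange
$$\Delta^{1/2+\delta}\le\rho\le\Delta^{1-3\eta},\qquad\kappa\log_\Delta(\rho^{J+1}/\sqrt\Delta)<J-(J+2)\eta,\tag{5}$$
with the first inequality strict when $\lambda^2>\Delta$. Let $U$ be uniform on the Euclidean unit ball of $H$. We write $n=\infty$ for the tree.

**Proposition 4.6.** *There is $s_0$ such that, for $s\ge s_0$ and large $n\le\infty$, there is a random $t\in H$ with the following properties. Its law depends on $(s,n)$ but not on the feature laws, and converges weakly as $n\to\infty$ to its law at $n=\infty$. Also $|t|=O(s^{1/2+\delta})$.*

*Fix $\epsilon\in(0,1)$ and a history $\mathcal F_m$ with $N_m=s$ and $|Z_m^\perp|\le s^{1-2\eta}$. With $U$ and $t$ independent, put*
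$$w=Z_m^\perp+\epsilon\sqrt s\,U+t.$$
*For some $\vartheta=O(\epsilon)+o_s(1)$, independent of the history and the feature laws:*

*(a) The shells $S_{m+1},\dots,S_{\ell_n}$ and $\mathsf N$ can be generated from $(\mathcal S_m,t,\Pi_{\le J}(w))$ at cost $\vartheta+o_n(1)$.*

*(b) On the tree, if $\lambda^2>\Delta$, the conditional law of $\lambda^mW$ is within $\vartheta$ of the law of $w$.*

*Proof.* We split each shell into a large *bulk*, which ignores the class imbalance, and a smaller *supplement*, which carries it. Only the bulk will influence later shells. Count time from level $m$. Constants in Steps 1–3 are uniform in $s$.

**Step 1: the bulk.** Set $\alpha_{-1}=0$ and $\alpha_0=\nu_0=s/C$. For $k\ge1$ define
$$\nu_k=\phi(\Delta_n\alpha_{k-1})-\phi(\Delta_n\alpha_{k-2}),\qquad r_k=\nu_k^{1-\eta}.$$
Bulk $k$ has an independent $\operatorname{Poi}(\nu_k-r_k)$ number of nodes of each class, with their features. Let $\zeta_k$ be its centred count vector, clipped coordinatewise to $[-\nu_k^{1/2+\delta},\nu_k^{1/2+\delta}]$. With $\bar\zeta_k$ the coordinate mean, put
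$$\alpha_k=\alpha_{k-1}+\nu_k+\bar\zeta_k,\qquad g_k=e^{-\Delta_n\alpha_k/n'}.$$
Let $K$ be the first time that $\alpha_k\ge c_0n$, for a small constant $c_0$. Stop at the first time $T>K$ with $\nu_T\le n^\eta$.

Because of the clipping, the estimates in Steps 1 and 2 hold for every outcome. We have $\sum_{k\ge1}\nu_k\le n'$ and
$$\nu_{k+1}=\Delta_ng_k\nu_k\exp\big(O(\nu_k^{-1/3}+\nu_k/n)\big).$$
Before time $K$ the growth is geometric, so the corrections, including $\log g_k$, are summable. Hence
$$\nu_k\asymp\alpha_k\asymp s\Delta^k\qquad(k\le K).$$
For any bounded number of further steps, $\alpha_k/n'$ follows the map $x\mapsto1-e^{-\Delta x}$ up to $o(1)$. The derivative of this map at its positive fixed point is less than $1$. As $g_k$ decreases, $\Delta_ng_k\le1-c$ for all $k\ge K+O(1)$, and from then on $\nu_k$ decays geometrically. Consequently $T=O(\log n)$, $\nu_T\asymp n^\eta$, $\alpha_k\asymp n$ for $k\ge K$, and
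$$\nu_k/\nu_j\asymp\prod_{j\le i<k}\Delta_ng_i.\tag{6}$$

**Step 2: the imbalance.** In this step $w\in H\otimes\mathbb C$ and $\sigma\in\mathbb C$ are free variables. Define $D_{-1}=0$, $D_0=w-\sigma t$, and
$$\Theta_k=D_0+\sigma\sum_{j=1}^k\zeta_j^\perp,\qquad D_{k+1}=g_k\phi(M_nD_k)+\Theta_{k+1},\qquad d_k=D_k-D_{k-1}-\sigma\zeta_k^\perp.$$
For $k\le K$, the linearized recursion has solution
$$L_k=\Lambda_k\sum_{j=0}^k\Theta_j/\Lambda_j,\qquad\Lambda_k=\prod_{j<k}\lambda_ng_j\asymp\lambda^k.$$
If $\lambda^2\le\Delta$, take $t=0$. Otherwise take
$$t=\frac{\sum_{j=0}^K\Lambda_j^{-1}\sum_{i=1}^j\zeta_i^\perp}{\sum_{j=0}^K\Lambda_j^{-1}},$$
so that $L_K=0$ when $w=0$. By (5) these sums have geometric tails. Thus $|t|=O(s^{1/2+\delta})$, and $t$ converges weakly to its tree version $\sum_{i\ge1}\lambda^{-i}\zeta_i^\perp$.

In both cases
$$|L_k|\lesssim\beta_k:=\rho^k|w|+|\sigma|(s\Delta^k)^{1/2+\delta}.$$
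When $\lambda^2>\Delta$, the part proportional to $\sigma$ is bounded by summing backwards from $K$.

Write $k'=\min(k,K)$. We claim that, whenever $\beta_{k'}\le2n^{1-\eta}$,
$$|D_k|\lesssim\beta_{k'},\qquad|d_k|\lesssim(1+k-k')\Big(\frac{\nu_k}{\alpha_k}\rho^{k'}|w|+|\sigma|\sqrt{\nu_k}\,\alpha_k^\delta\Big).\tag{7}$$
For $k\le K$, use $\phi(x)=x+O(|x|^2/n)$ and $\beta_{i+1}^2\ge\Delta^{1+2\delta}\beta_i^2$. Induction gives
$$|D_k-L_k|\lesssim\sum_{i<k}\Delta^{k-i}\beta_i^2/n\lesssim\beta_k^2/n=o(\beta_k),$$
which proves (7) in this range.

For $k\ge K$, we have $|\Theta_k|\lesssim\beta_K$. On vectors of size $O(n^{1-\eta})$, the recursion has Lipschitz constant $\Delta_ng_k(1+O(n^{-\eta}))$. It contracts after boundedly many steps, so $|D_k|\lesssim\beta_K$. Since $|g_k-g_{k-1}|\lesssim\nu_k/n$, subtracting consecutive steps gives
$$|d_{k+1}|\le\Delta_ng_k(1+O(n^{-\eta}))|d_k|+O\big(\nu_k\beta_K/n+|\sigma|\nu_k^{1/2+\delta}\big).$$
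By (6),
$$|d_k|/\nu_k\lesssim(1+k-K)\big(\beta_K/n+|\sigma|\nu_k^{-1/2+\delta}\big),$$
and (7) follows.

**Step 3: a surrogate exploration.** Now set $\sigma=1$ and take $w$ as in the statement. Then $D_0=Z_m^\perp+\epsilon\sqrt sU$, so $d_k$ depends only on $D_0$ and the bulks before time $k$.

We have $\rho^{k'}|w|\lesssim\alpha_k^{1-2\eta}$ and $\alpha_k^\delta\lesssim\nu_k^\eta$. For $s_0$ large, (7) therefore gives
$$|d_k|=O(\nu_k^{1-2\eta}\log\nu_k)\le r_k/2.$$
Define surrogate shell $k$ as bulk $k$ together with a Poisson supplement of class intensities $r_k\mathbf 1+d_k$. Given $U$ and all the bulks, the supplements are independent.

Put $\tilde A_k=\alpha_k\mathbf 1+D_k$ and $\tilde Z_k=\tilde A_k-\tilde A_{k-1}$. The identity $\phi(x+h)=\phi(x)+e^{-x/n'}\phi(h)$ shows that surrogate shell $k+1$ has intensities
$$\nu_{k+1}\mathbf 1+d_{k+1}=F(\tilde A_{k-1},\tilde Z_k).$$
For $k\ge1$, the actual counts of surrogate shell $k$ are $\tilde Z_k+\xi_k$, where $\xi_k$ is the clipping error plus the centred supplement count. By Chebyshev's inequality, with probability $1-o_s(1)-o_n(1)$,
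$$|\xi_k|\le\nu_k^{1/2-\eta/4}\qquad(1\le k\le T).\tag{8}$$
On this event the actual cumulative counts differ from $\tilde A_k$ by $O(n^{1/2-\eta/4})$. For nonnegative arguments,
$$|F(A,z)-F(A',z')|\lesssim|z-z'|+|z|\,|A-A'|/n.$$
So the intensities that (2) prescribes from the actual counts differ from the surrogate's by $O(\nu_k^{1/2-\eta/4})$. At the first step the difference is $O(\epsilon\sqrt s)+o_n(1)$ instead.

In the true exploration, draw $U$ independently and split each shell into bulk and supplement by thinning in the surrogate's proportions. Lemma 4.1 now applies, with
$$h=O\Big(\epsilon^2+\sum_k\nu_k^{-\eta/2}\Big)+o_n(1).$$
Passing to the surrogate therefore costs $\vartheta+o_n(1)$.

On the tree, the same construction has $\phi(x)=x$, $g_k=1$ and $K=T=\infty$. There
$$d_{k+1}=\lambda\tilde Z_k^\perp,\qquad\tilde Z_k^\perp=\lambda^k\Big(D_0+\sum_{j=1}^k\lambda^{-j}\zeta_j^\perp\Big).\tag{9}$$
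Together with (8), this proves (b).

**Step 4: discarding high powers.** Fix $s$, so that the actual $w$ is bounded as $n\to\infty$. Let $k\le\tau:=\min(T,\ell_n-m)$. Given the bulks, $d_k(w,\sigma)$ is entire. Let $d_k'$ consist of the Taylor polynomial of $d_k(w,0)$ of degree $J$, plus the linear term of $d_k(0,\sigma)$.

Apply Cauchy's estimates on the domain
$$|w|\le R=n^{1-\eta}\rho^{-k'},\qquad|\sigma|\le R'=n^{1-\eta}(s\Delta^{k'})^{-1/2-\delta}.$$
Both radii are $\gtrsim n^{2\eta}$. On this domain, (7) gives $|d_k|\lesssim R'\sqrt{\nu_k}\,n^\delta\log n$. At the actual point $(w,1)$, the omitted terms that contain $\sigma$ thus total
$$O\big(\sqrt{\nu_k}\,n^\delta(1/R+1/R')\log n\big).$$
By (7) at $\sigma=0$, the other omitted terms total
$$O\Big(\frac{\nu_k}{\alpha_k}\rho^{k'}R^{-J}\log n\Big)=O\Big(\sqrt{\nu_k}\,(\rho^{J+1}/\sqrt\Delta)^{k'}n^{-J(1-\eta)}\log n\Big).$$
Since $k'\le(\kappa+o(1))\log_\Delta n$, condition (5) yields
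$$|d_k-d_k'|\le n^{-\eta}\sqrt{\nu_k}.\tag{10}$$

Condition on $U$ and all the bulks, and change the supplement intensities to $r_k\mathbf 1+d_k'$. This costs $o_n(1)$, because
$$\sum_kn^{-2\eta}\nu_k/r_k=O(n^{-\eta}\log n).$$
Without its labels, supplement $k$ is now a Poisson process with intensity $\mathsf P(r_k\mathbf 1+d_k')$. By Fact 4.2, this is a function of the bulks and $\Pi_{\le J}(w)$. The bulks can be sampled from their conditional law given $t$. This generates the shells up to time $\tau$.

**Step 5: the remaining nodes.** By (8) and (10), the mean number of nodes undiscovered at time $\tau$ is
$$ng_{\tau-1}-\mathbf 1^\top D_\tau+o(\sqrt n)=ng_{\tau-1}-\sum_{k\le\tau}\mathbf 1^\top d_k'+o(\sqrt n).\tag{11}$$
It has order $n$, and the main term is known to the simulator. If $\tau=\ell_n-m$, drawing a Poisson variable with that mean generates $\mathsf N$ at cost $o_n(1)$.

Otherwise $\tau=T$. By (7), $|d_T(w,0)|=O(n^{-2\eta}\log n)$. At cost $o_n(1)$ we may therefore drop the terms of $d_T'$ that involve $w$. Shell $T$, with its labels, is then generated from the bulks alone.

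Until $n^{2\eta}$ further nodes have been found, (2), (7) and (8) give true intensities $g_TM_nZ_k(1+O(n^{-2\eta}))$. The branching process with mean matrix $g_TM_n$ is uniformly subcritical, so it has $O_P(n^\eta)$ further nodes. By Lemma 4.1, using it for all later shells costs $o_n(1)$. These shells change (11) by $o(\sqrt n)$, so $\mathsf N$ is generated as before. ∎

### 4.5 Completing the Staircase

On the tree, draw $(t,w)$ as in Proposition 4.6 with $s=N_m$, and set $t=w=0$ if $N_m<s_0$. Define
$$G_{m,\epsilon}=\operatorname{err}\big(\mathcal S_m,t,\Pi_{\le J}(w)\big).$$
By (1), with probability $1-o_m(1)$ either $N_m=0$, when the simulation is trivial, or Proposition 4.6 applies. The error conditional on $(N_m,t)$ is continuous in $t$, because translating $U$ is continuous in total variation. We may thus pass to the weak limit of $t$, obtaining
$$\liminf_n\mathbb E\,\mathcal E(\mathsf N)\ge G_{m,\epsilon}-O(\epsilon)-o_m(1).\tag{12}$$
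The error terms do not depend on the feature laws.

It remains to show that revealing $t$ is harmless. Let $U'$ be independent and uniform on the unit ball of $\mathcal K$, and put $\tilde W_m=\lambda^{-m}(Z_m^\perp+\epsilon\sqrt{N_m}U)$.

**Lemma 4.7.** *Suppose $\lambda^2>\Delta$. On $\{N_m\ge s_0\}$, the cost of replacing $(y,\mathcal S_m,\tilde W_m)$ by $(y,\mathcal S_m,\tilde W_m+\gamma U')$ vanishes as $m\to\infty$ and then $\gamma\to0$. The same holds for $(y,\mathcal S_\infty,W)$ on survival, as $\gamma\to0$.*

*Proof.* Run the tree surrogate from a level $m_0$, with smoothing term $\epsilon'\sqrt{N_{m_0}}U''$. This costs $O(\epsilon')+o_{m_0}(1)$. By (9), translating $U''$ by an element of $\mathcal K$ leaves every $\mathsf Pd_k$ unchanged. It therefore leaves the conditional joint law of the bulks and the unlabelled shells unchanged.

By (8), the error $\xi$ at level $m$ is $o(\sqrt{N_m})$. A translation of $U$ removes it from $\tilde W_m$ at cost $o_m(1)$, and it does not appear in $W$. By (9), adding $\gamma U'$ now amounts to translating $U''$ within $\mathcal K$ by $O(\gamma\lambda^{m_0}/\epsilon')$. Let $m\to\infty$, $\gamma\to0$, $m_0\to\infty$ and $\epsilon'\to0$, in that order. ∎

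**Lemma 4.8.** $\liminf_mG_{m,\epsilon}\ge e_J-O(\epsilon)$.

*Proof.* Put $V=\lambda^{-m}\pi w$. Since $\pi Z_m^\perp=(\pi MZ_m)^\perp/\lambda$, Lemma 4.3 applies to $\pi(Z_m^\perp+\epsilon\sqrt{N_m}U)$. Moreover, $t$ is drawn using only $N_m$. So, for fixed $m_0$ and at cost $o_m(1)$,
$$(t,V)\text{ is conditionally independent of }(y,Z_{m_0})\text{ given }\mathcal S_m.\tag{13}$$
This proves the lemma for $J=1$.

Let $J\ge2$. The contribution of $\{N_m<s_0\}$ to $G_{m,\epsilon}$ tends to the contribution of extinction to $e_J$. Below we restrict all errors to the complementary events, which are determined by the shells.

Put $Y=(I-\pi)W_{m_0}+\gamma U'$. Lemma 4.7 lets us add $\gamma U'$ to $\lambda^{-m}w$. Since $\lambda^{-m}w\to W$ in probability, a translation of $U'$ then replaces the sum by $V+Y$. The same two steps replace $W$ by $\pi W+Y$, jointly with $(y,\mathcal S_\infty)$. All these costs vanish as $m\to\infty$, $m_0\to\infty$ and $\gamma\to0$, in that order.

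For a law $Q$ of $(y,Y)$ and a fixed vector $v$, let $e(Q,v)$ be the Bayes error of $y$ given $\Pi_{\le J}(v+Y)$. It is $1$-Lipschitz in $Q$ for total variation. Let $Q_m$ be the law of $(y,Y)$ given $\mathcal S_m$. Since $(y,Z_{m_0})$ is discrete, $Q_m\to Q_\infty$ in total variation almost surely. As $\Pi_1(V+Y)$ determines $V$,
$$\begin{aligned}
\operatorname{err}\big(\mathcal S_m,t,\Pi_{\le J}(V+Y)\big)&=\mathbb E\,e(Q_m,V)+o_m(1)&&\text{by (13)}\\
&=\mathbb E\,e(Q_m,\pi W)+O(\epsilon)+o_m(1)&&\text{by Proposition 4.6(b)}\\
&=\operatorname{err}\big(\mathcal S_\infty,\Pi_{\le J}(\pi W+Y)\big)+O(\epsilon)+o_m(1).
\end{aligned}$$
The last line uses that $\mathcal S_\infty$ determines $\pi W$. Undoing the replacements proves the lemma. ∎

*Proof of Theorem 2.* By (12) and Lemma 4.8, $\liminf\mathbb E\,\mathcal E(\mathsf N)\ge e_J$. Proposition 4.5 gives $\mathcal E(N)\le e_J+o(1)$, uniformly on each window $N=n+O(\sqrt n)$.

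Suppose that $\mathcal E(n-1)\le e_J-c$ along a subsequence. By Lemma 4.4, $\mathcal E(N)\le e_J-c/2$ on a window of width of order $\sqrt n$. This window contains $\mathsf N$ with probability bounded below, which contradicts the lower bound on the mean. Hence $\mathcal E_{n,\ell_n}=\mathcal E(n-1)\to e_J$. ∎

### 4.6 Size of the Steps

Let $P_i=\operatorname{Ber}(p_i)$ and write $e_J(p)$ for the resulting error.

**Lemma 4.9.** *Suppose $J=1$ or $\kappa_J<1$. If $p^0\in\{0,1\}^C$ takes each value at least $J$ times, then $\liminf_{p\to p^0}e_J(p)\ge1-2/C$.*

*Proof.* Fix any $\kappa$ for which Theorem 2 has limit $e_J$. Proposition 4.5 and (12) give
$$e_J(p)\ge G_{m,\epsilon}(p)-O(\epsilon)-o_m(1),$$
uniformly in $p$.

Knowing $\Pi_{\le J}(w)$ amounts to knowing $\sum_ip_iw_i^l$ for $1\le l\le J$ and $\sum_iw_i^l$ for $2\le l\le J$. This map from $H$ to $\mathbb R^{2J-1}$ is polynomial in $(p,w)$. At $p^0$, two Vandermonde determinants show that its derivative is surjective wherever the $w_i$ are distinct. Local changes of variables then show that the image of any absolutely continuous law is continuous in $p$ at $p^0$, in total variation.

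Given the class counts and $t$, with $N_m\ge s_0$, the vector $w$ has such a law and is independent of $\mathcal S_m$. The conditional law of $\mathcal S_m$ is also continuous in $p$. Thus $G_{m,\epsilon}(p)\to G_{m,\epsilon}(p^0)$, and Lemma 4.8 gives $\liminf e_J(p)\ge e_J(p^0)$.

At $p^0$, permuting classes with equal $p_i^0$ preserves the law of the data. There are at most two conditional laws of the data given $y$, so the accuracy is at most $2/C$. ∎

*Proof of Theorem 3.* Take $\Gamma=1/2$ and $\Delta$ large. Then $\kappa_j\to\frac{2j-2}{2j-1}$ as $\Delta\to\infty$, for each fixed $j$. If $W_y$ is not the unique largest coordinate of $W$, then $\|W-Z_0^\perp\|_2^2\ge1/2$. By (1), this has probability at most
$$2/(\Delta\Gamma^2-1)<\varepsilon.\tag{14}$$
By Proposition 4.6(b), the law of $W$ on survival is a total variation limit of absolutely continuous measures on $H$. It is therefore absolutely continuous.

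*Part 1.* Split the classes into sets $I_0,I_1$ of size $j-1$ and one further class $*$. Set $p_i=0$ on $I_0$, $p_i=1$ on $I_1$, and $p_*=h\in(0,1)$. For small $h$, Lemma 4.9 gives the bound on $e_{j-1}$.

Taking logarithms shows that $\Pi_{\le j}(w)$ determines, modulo $z^{j+1}$, the series
$$f_1(z)=(1-w_*z)^h\prod_{i\in I_1}(1-w_iz),\qquad f_0(z)=(1-w_*z)^{1-h}\prod_{i\in I_0}(1-w_iz).$$
It therefore determines the polynomials of degree $j$
$$q_1(x)=[z^j]\,f_1(z)(1-xz)^{-h},\qquad q_0(x)=[z^j]\,f_0(z)(1-xz)^{h-1}.$$
Both vanish at $w_*$. Fix the coordinates outside $I_0$, and let $x\ne w_*$ be a root of $q_1$. As a polynomial in $(w_i)_{i\in I_0}$, $q_0(x)$ has coefficient $\pm(1-h)(x-w_*)\ne0$ on $\prod_{I_0}w_i$. So, for almost every $w\in\mathbb R^C$, the only common root is $w_*$.

A number $x$ is a common root exactly when some complex $w'$ with $w_*'=x$ satisfies $\Pi_{\le j}(w')=\Pi_{\le j}(w)$. This equality survives adding the same multiple of $\mathbf 1$ to both vectors. The exceptional set is thus invariant along $\mathbf 1$, and so it is null in $H$ as well.

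Consequently, on survival $\Pi_{\le j}(W)$ almost surely determines $W_*$, and then the multisets of coordinates on $I_0$ and $I_1$. Find which of the three groups contains the largest coordinate, and output a uniform member of it. By (14), the accuracy is at least $3/C-\varepsilon$.

*Part 2.* Choose $C>\max(2,2/\varepsilon)$ and $\Delta>4^C$ large enough for (14). Then $\kappa_C<1$. Choose distinct $p_i$ close to $(1,0,\dots,0)$, so that $e_1>1-\varepsilon$ by Lemma 4.9.

The total masses of $\Pi_{\le C}(W)$ determine the multiset of coordinates of $W$. These are almost surely distinct on survival. The sums $\sum_ip_iW_i^l$ for $0\le l<C$ then form a Vandermonde system, which gives the value $p_i$ attached to each coordinate. Thus $\Pi_{\le C}(W)$ determines $W$, and $e_C<\varepsilon$ by (14). Apply Theorem 2 at $\kappa=2/3$ and at a value just above $\kappa_C$, and use monotonicity in $\ell$. ∎

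## 5 Conclusion and Future Work

For classifiers that pool features by distance, cycles can help only when the feature laws are linearly dependent. In the symmetric homophilic model they then reveal successive powers of the Kesten–Stigum limit, at explicit depths between $\frac23\log_\Delta n$ and $\log_\Delta n$, and nothing more.

Three questions remain open. (1) We give no rates of convergence and do not treat the windows $\kappa=\kappa_j$. (2) With dependent feature laws and a general connectivity matrix, products of different eigenvalues should produce further thresholds. (3) Our strict examples use distinct but close feature laws, and we do not characterize all the models in which $e_j<e_{j-1}$.
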